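# A Grothendieck Inequality for Fair Community Detection with One, Two and Three Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demographic parity can be imposed on community detection by adding linear constraints to a semidefinite program. This paper determines how far the resulting relaxation can be from the best fair partition of $p$ nodes, for positive semidefinite similarity matrices. The worst-case gap is $\Theta(1)$ with one sensitive attribute, $\Theta(\sqrt{\log p})$ with two, and $\Theta(\log p)$ with three or more. A single rounding algorithm attains all three orders. With at most two attributes and even group sizes it returns an exactly fair bisection; with more attributes the comparison is with soft partitions. With two attributes, every constant-factor approximation is NP-hard. The main ingredient is a sharp little Grothendieck inequality for circulations on an arbitrary graph.

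## 1 Introduction

Communities found in human-centered data are often required to contain each demographic group in its population proportion [11, 15]. Tarzanagh, Balzano and Hero [21] build this requirement into a semidefinite program (SDP). Their program does not need the number of communities, and their model lets groups overlap, as happens when each node has both a region and an occupation.

Without fairness constraints, such relaxations lose only a constant factor on positive semidefinite objectives. This is the little Grothendieck inequality [18, 13]. Its proof takes signs of Gaussian variables, and taking signs destroys parity. We ask whether the inequality survives fairness constraints, and whether overlap matters.

The answer depends on the number of attributes. Our contributions are the following.

- **Sharp gaps.** The gap has order $1$, $\sqrt{\log p}$ and $\log p$ for one, two and at least three attributes. To our knowledge, the only earlier bound that applies to two attributes is the generic $O(\log p)$ of [17], and no growing lower bound was known.
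- **Optimal rounding.** One Gaussian draw followed by one linear program attains each order.
- **Hardness.** With two attributes, no polynomial-time algorithm achieves a constant factor unless P = NP, even on instances where fair bisections are easy to find.
- **An inequality for flows.** Vector-valued circulations on $m$ edges can be rounded to scalar ones with loss $O((\log m)^{1/4})$, and this order is optimal.

Section 2 gives the framework and the algorithm. Section 3 states the guarantees, and Section 4 concludes. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector and matrix are $\mathbf 1$ and $J$. The letter $g$ always denotes a standard Gaussian vector. Constants $c,C$ are absolute and positive, and $a\lesssim b$ means $a\le Cb$.

## 2 Fair Community Detection with Several Attributes

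### 2.1 Model Framework

An *attribute* is a partition of the nodes $[p]$, $p\ge2$, into any number of *groups*. An instance consists of $t$ attributes and a similarity matrix $S\succeq0$, such as a covariance or kernel matrix.

A *soft partition* is a nonnegative matrix $Y$ with $p$ rows, any number of columns, and unit row sums. It is *hard* if its entries are $0$ or $1$. It is *fair* if each column has the same average over every group as over $[p]$. Its value is $\operatorname{val}(Y)=\operatorname{tr}(SYY^\top)$, the total similarity within communities. Let $\mathrm{OPT}_{\rm hard}\le\mathrm{OPT}_{\rm soft}$ be the suprema of this value over fair hard and fair soft partitions.

The relaxation is $\mathrm{SDP}=\max_{Q\in\mathcal N}\operatorname{tr}(SQ)\ge \mathrm{OPT}_{\rm hard}$, where
$$
\mathcal N=\Big\{Q\succeq0:\ 0\le q_{ij}\le1,\ \ q_{ii}=1,\ \ \big(\mathbf 1_D-\tfrac{|D|}{p}\mathbf 1\big)^{\!\top}Q=0\ \text{ for every group }D\Big\}.
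$$
For one attribute, this is the feasible set of [21] with zero tolerance. For overlapping groups, [21] encodes fairness by a matrix recording whether two nodes share a group. We impose parity group by group, which amounts to recording how many groups they share. The $Q$-step of [21] minimizes a linear cost $\operatorname{tr}(GQ)$. Since the diagonal is fixed, this is our program with $S=sI-G$ for large $s$, and our ratios then refer to the shifted objective.

Define
$$
\mathcal L=\Big\{\sigma\in\mathbb R^p:\sum_{i\in D}\sigma_i=0\text{ for every group }D\Big\},\qquad \mathcal K=\mathcal L\cap[-1,1]^p .
$$
Each $\sigma\in\mathcal K$ gives a fair soft bisection $Y_\sigma$ with columns $(\mathbf 1\pm\sigma)/2$, and
$$
\operatorname{val}(Y_\sigma)=\tfrac12\big(\mathbf 1^\top S\mathbf 1+\sigma^\top S\sigma\big).\tag{1}
$$

### 2.2 Algorithm

> **Algorithm 1.** Given $Q\in\mathcal N$, set $\Pi=I-J/p$.
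>
> *S1.* Draw $z\sim N(0,\Pi Q\Pi)$.
>
> *S2.* Find a vertex $\sigma$ of $\mathcal K$ that maximizes $\sigma^\top Sz$.
>
> *S3.* Return $Y_\sigma$.

For $t=2$, form the bipartite multigraph whose vertices are the groups, with node $i$ as an edge from its first group to its second. Then $\mathcal L$ is the space of circulations, and S2 is a transportation problem.

For $t\le2$ the constraint matrix is totally unimodular. If all group sizes are even, the substitution $\sigma=2y-\mathbf 1$ shows that every vertex of $\mathcal K$ is a sign vector, so the output is hard.

### 2.3 Related Work

**Grothendieck inequalities.** Over the cube, the gap for positive semidefinite forms is $\pi/2$ [18], and constant factors hold for kernel clustering [13]. Nemirovski, Roos and Terlaky [17] prove a tight logarithmic bound for intersections of centered ellipsoids, which include symmetric polytopes. For $t\ge3$, our upper bound is their argument, and our lower bound encodes a standard polytope with three attributes. Bhattiprolu, Lee and Naor [8] relate the approximability of quadratic maximization to type and cotype. Cotype of the quotient of $\ell_1$ by the cycle space is studied for special graphs in [22]. The quotient relevant here is by the gradients, on arbitrary graphs.

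**Fairness.** Baharlouei and Sabouri [2] give another fair SDP and treat several attributes through their intersections. Makarychev, Pittu and Vakilian [16] study Max-Cut with cardinality constraints on disjoint groups. Overlapping groups are known to make pairwise fair $k$-median hard to approximate, because a nontrivial fair clustering is hard to find [3]. In our hardness result, feasibility is easy.

**Techniques.** We use the entropy method for harmonic functions [6], Maurey's sampling argument [19], padded partitions [4] and correlated sampling [14]. Raising the resistance of congested edges is an idea from [12]. The construction in Appendix A.4 is inspired by the design of periodic media with a prescribed surface tension [9]. The hardness proof follows the usual Label Cover pattern for quadratic maximization [7, 8].

## 3 Guarantees for the Fair Relaxation

### 3.1 Sharp Gaps

Put
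$$
\omega_1(p)=1,\qquad\omega_2(p)=\sqrt{\log p},\qquad\omega_t(p)=\log p\quad(t\ge3).
$$

**Theorem 1.** *For every instance with $t$ attributes and every $Q\in\mathcal N$, Algorithm 1 satisfies*
$$
\mathbb E\operatorname{val}(Y_\sigma)\ \ge\ \frac{\operatorname{tr}(SQ)}{C\,\omega_t(p)} .
$$
*For $t=1$ one may take $C=15$. If $t\le2$ and all group sizes are even, $Y_\sigma$ is a hard, exactly fair bisection.*

**Theorem 2.** *For every $t\ge2$ and all large $p$, there is an instance with $t$ attributes, even group sizes and at most $p$ nodes for which*
$$
\mathrm{SDP}\ge c\,\omega_t(p)\,\mathrm{OPT}_{\rm soft}>0 .
$$

So the worst ratio $\mathrm{SDP}/\mathrm{OPT}_{\rm soft}$ has order $\omega_t(p)$. For $t\le2$ and even group sizes, the same holds for the integrality gap $\mathrm{SDP}/\mathrm{OPT}_{\rm hard}$.

A soft output can always be made hard with no loss of value and with $|\sum_{i\in D}\sigma_i|<2t$ in every group. Each step of Beck–Fiala rounding [5] may move to either end of a segment through the current point, and by convexity one end does not decrease (1).

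### 3.2 Hardness with Two Attributes

**Theorem 3.** *With two attributes and even group sizes, it is NP-hard to approximate $\mathrm{OPT}_{\rm hard}$ or $\mathrm{OPT}_{\rm soft}$ within any constant factor.*

### 3.3 A Grothendieck Inequality for Circulations

For a subspace $\mathcal L\subset\mathbb R^p$ and vectors $b_1,\dots,b_p\in\mathbb R^d$, duality gives
$$
\|b\|_{\mathcal L}:=\max_{v\in\mathcal L\otimes\mathbb R^d,\ \|v_i\|\le1}\ \sum_i\langle b_i,v_i\rangle\ =\ \min_{b'-b\,\in\,\mathcal L^\perp\otimes\mathbb R^d}\ \sum_i\|b_i'\| .\tag{2}
$$
Write $\langle b,g\rangle$ for the scalar family $(\langle b_i,g\rangle)_i$. Let $M(\mathcal L)$ be the least $M$ such that
$$
\|b\|_{\mathcal L}\le M\,\mathbb E\,\|\langle b,g\rangle\|_{\mathcal L}\qquad\text{for all $d$ and $b$.}
$$
Lemma 5 below shows that Algorithm 1 loses a factor of at most $2+4M(\mathcal L)^2$.

**Theorem 4.** *If $\mathcal L$ is the space of circulations of a loopless multigraph with $m\ge2$ edges, then $M(\mathcal L)\le C(\log m)^{1/4}$.*

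By Theorem 2 and Lemma 5, this order is optimal.

The exponent comes from a balance. A random walk gains only $O(\log m)$ entropy in total. Among any $k$ consecutive dyadic time scales, there is therefore one at which harmonic functions have effective dimension $O(k^{-1}\log m)$. Moving to that scale costs a factor $e^{O(k)}$, which Gaussian tails absorb at height $O(\sqrt k)$. The total loss is $\sqrt{k^{-1}\log m}+\sqrt k$, and we take $k=\sqrt{\log m}$.

## 4 Conclusion

One attribute costs the relaxation only a constant factor, however many groups it has. A second attribute preserves exact rounding but raises the gap to order $\sqrt{\log p}$. A third makes the gap as large as for arbitrary homogeneous linear constraints. These are worst-case statements, and in the lower bounds the number of groups grows with $p$. The best constant for one attribute remains open, as does the best polynomial-time factor for two.

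## Appendix

- Appendix A.1 collects the tools we cite.
- Appendix A.2 deduces Theorem 1 from Theorem 4.
- Appendix A.3 proves Theorem 4.
- Appendix A.4 proves Theorems 2 and 3.

### A.1 Preliminaries

Edges carry a reference orientation, which distances and random walks ignore. For $e=(x,y)$ put $\nabla_ef=f(y)-f(x)$. Define the divergence by $\sum_e\nabla_ef\,u_e=\sum_xf(x)\operatorname{div}u(x)$. Circulations are the $u$ with $\operatorname{div}u=0$, and their orthogonal complement consists of the gradients.

**(P1) Padded partitions** [4]. For $r>0$, every $n$-point metric space has a random partition into cells of diameter at most $r$ such that each ball of radius $\rho$ meets two cells with probability at most $C\rho\log n/r$.

**(P2) Carne–Varopoulos bound** [10]. A reversible nearest-neighbor chain with stationary law $\pi$ satisfies $P^s(x,y)\le2\sqrt{\pi(y)/\pi(x)}\,e^{-\operatorname{dist}(x,y)^2/2s}$.

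**(P3) Correlated sampling** [14]. Any family of laws $\mu_x$ on a finite set has a coupling $Z_x\sim\mu_x$ with $\mathbb P(Z_x\ne Z_y)\le\|\mu_x-\mu_y\|_1$ for all $x,y$.

**(P4) Gaussian concentration.** If $\Psi$ is $(1/\lambda)$-Lipschitz, then $\mathbb P(\Psi(g)>\mathbb E\Psi(g)+1)\le e^{-\lambda^2/2}$.

We also use the following bound for a random variable $X$, a vector $a$ and $\lambda>0$. It follows by splitting at $|\langle a,g\rangle|=\lambda\|a\|$ and applying Hölder's inequality:
$$
\mathbb E|X\langle a,g\rangle|\le\|a\|\Big(\lambda\,\mathbb E|X|+2e^{-\lambda^2/8}(\mathbb EX^2)^{1/2}\Big).\tag{3}
$$

### A.2 Analysis of Algorithm 1

**Lemma 5.** *If $M>0$ and $M\ge M(\mathcal L)$, then $\operatorname{tr}(SQ)\le(2+4M^2)\,\mathbb E\operatorname{val}(Y_\sigma)$.*

*Proof.* Let $q_i$ be Gram vectors of $Q$, let $\bar q$ be their mean, and put $u_i=q_i-\bar q$. The fairness constraints give $\sum_{i\in D}u_i=0$ for every group. Since $\langle q_i,\bar q\rangle\ge0$, we have $\|u_i\|^2\le2$.

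Put $\Delta=\operatorname{tr}(S\Pi Q\Pi)$ and $b_i=\sum_jS_{ij}u_j$, and realize $z_i=\langle u_i,g\rangle$. Then $Sz=\langle b,g\rangle$ and $\|b\|_{\mathcal L}\ge\Delta/\sqrt2$, so
$$
\mathbb E\,\sigma^\top Sz=\mathbb E\|\langle b,g\rangle\|_{\mathcal L}\ge\frac{\Delta}{\sqrt2M}.
$$
As $\mathbb Ez^\top Sz=\Delta$, Cauchy–Schwarz gives $\mathbb E\sigma^\top S\sigma\ge\Delta/(2M^2)$. Finally,
$$
\operatorname{tr}(SQ)\le\big(\sqrt{\mathbf 1^\top S\mathbf 1}+\sqrt\Delta\big)^2\le(1+2M^2)\Big(\mathbf 1^\top S\mathbf 1+\frac{\Delta}{2M^2}\Big),
$$
and (1) completes the proof. ∎

#### A.2.1 Proof of Theorem 1

By Lemma 5 and Section 2.2, it suffices to bound $M(\mathcal L)$. Theorem 4 covers $t=2$. In the other cases fix $b$, and let $v$ attain the maximum in (2).

For $t=1$ and $i\in D$, put
$$
\sigma_i=\frac1{\sqrt2\,|D|}\sum_{j\in D}\|v_i-v_j\|\operatorname{sign}\langle v_i-v_j,g\rangle .
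$$
The group sums of $\sigma$ vanish by antisymmetry. Since $\sum_{j\in D}v_j=0$, the average of $\|v_i-v_j\|^2$ over $j\in D$ is at most $2$, so $|\sigma_i|\le1$. Also $\mathbb E[\sigma_ig]=v_i/\sqrt\pi$. Hence $M(\mathcal L)\le\sqrt\pi$, and $2+4\pi<15$.

For general $t$, we may assume by (2) that $\sum_i\|b_i\|=\|b\|_{\mathcal L}$. Let $\lambda^2=2\log(24p)$. Put $\sigma=\langle v,g\rangle/\lambda$ if this vector lies in the cube, and $\sigma=0$ otherwise. The second case has probability at most $1/12$, so Hölder's inequality gives
$$
\lambda\,\mathbb E\sum_i\sigma_i\langle b_i,g\rangle\ge\|b\|_{\mathcal L}-\sqrt{3/12}\,\sum_i\|b_i\|=\tfrac12\|b\|_{\mathcal L}.
$$
Thus $M(\mathcal L)\le2\lambda$. ∎

### A.3 The Inequality for Circulations

Throughout this section $m$ is sufficiently large, and
$$
k=\sqrt{\log m},\qquad\Lambda=e^k .
$$
Fixed powers of $\log m$ are $\Lambda^{o(1)}$, and fixed powers of $\Lambda$ are $m^{o(1)}$. A quantity is *negligible* if it is uniformly $O(m^{-a})$ for every fixed $a$.

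The first lemma replaces a bounded edge field by a bounded electrical flow.

**Lemma 6.** *Let $v_e$ be vectors of norm at most $1$ on the edges of a multigraph, and let $\ell_e$ be positive integers. There are integers $R_e\ge\ell_e$ with $\sum R_e\le2\sum\ell_e$, and a vector-valued function $\varphi$ on the vertices, such that $u_e=\nabla_e\varphi/R_e$ satisfies $\operatorname{div}u=\operatorname{div}v$ and $\|u_e\|\le2$.*

*Proof.* Let
$$
\mathcal E(R)=\min\Big\{\sum_eR_e\|u_e\|^2:\operatorname{div}u=\operatorname{div}v\Big\}.
$$
Then $0\le\mathcal E(R)\le\sum R_e$, and the minimizer has the form $\nabla_e\varphi/R_e$. Choose an integer vector $R\ge\ell$ maximizing $\mathcal E(R)-2\sum R_e$. A maximizer exists because this expression is at most $-\sum R_e$. Comparison with $R=\ell$ gives $\sum R_e\le2\sum\ell_e$.

Let $u$ be the minimizer for this $R$. By orthogonality, any feasible $u'$ has energy at least $\mathcal E(R)+\|u'_e-u_e\|^2$. Raising $R_e$ by one adds $\|u_e'\|^2$ to that energy, so it raises $\mathcal E$ by at least $\|u_e\|^2/2$. Maximality gives $\|u_e\|^2/2\le2$. ∎

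The next lemma treats one block of scales.

**Lemma 7.** *Let $m\le n\le m^2$ and $\Lambda^{10}\le r\le3m$. On a loopless multigraph with at most $n$ edges, let $u=\nabla\varphi$ be vector-valued with $\|u_e\|\le2$. Call an edge* near *if one of its endpoints is within distance $r/\Lambda$ of the support of $\operatorname{div}u$, and* far *otherwise. Let $F$ be a real function on the vertices that depends measurably on $g$. Assume:*

*(a) $|F|\le\Lambda^{12}r$, and $\mathbb E|\nabla_eF|\le1$ for every $e$;*

*(b) $\sum_x\|\operatorname{div}u(x)\|\le n\Lambda/r$;*

*(c) $\sum_{e\ \mathrm{near}}\mathbb E|\nabla_eF|\le n\Lambda^{-1/2}$.*

*Then $\mathbb E\sum_e\nabla_eF\,\langle u_e,g\rangle\lesssim\sqrt k\,n$.*

*Proof.* Discard isolated vertices, so that at most $2n$ vertices remain. We may assume that there is an edge.

**Step 1: a time with small entropy growth.** Let $(X_s)$ be the stationary lazy simple random walk, with kernel $P$ and holding probability $1/2$. Its conditional entropies $H_s=H(X_s\mid X_0)$ are at most $\log(2n)\le3k^2$, and
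$$
H_{s+1}-H_s=\mathbb E\,\mathrm{KL}\big(P^s(X_1,\cdot)\,\|\,P^{s+1}(X_0,\cdot)\big)\ge0 .
$$
Let $s_0=\lceil r^2/\Lambda^4\rceil$. Since $\sum_{s_0\le s\le\Lambda s_0}1/s\ge k$, some integer $\tau\in[s_0,\Lambda s_0]$ has $H_{\tau+1}-H_\tau\le3k/\tau$.

Put $\mu_x=P^\tau(x,\cdot)$, and for $e=(x,y)$ let $\delta_e^2=\sum_z(\sqrt{\mu_x(z)}-\sqrt{\mu_y(z)})^2$. Relative entropy dominates this squared Hellinger distance. Hence, with $\nu_x=P^{\tau+1}(x,\cdot)$,
$$
\delta_e^2\le2\,\mathrm{KL}(\mu_x\|\nu_x)+2\,\mathrm{KL}(\mu_y\|\nu_x).
$$
Because the walk is lazy, both terms occur in the entropy increment. Summing over both orientations of all edges gives
$$
\sum_e\delta_e^2\le12kn/\tau .\tag{4}
$$

Set $\rho=\sqrt\tau\log m$, so that $\rho\le r/\Lambda$. By (P2), the walk from any $x$ leaves the ball of radius $\rho$ by time $\tau$ with negligible probability. If $x$ is an endpoint of a far edge, then $\varphi$ is harmonic on that ball. So $\varphi(X_s)$, stopped on exit, is a martingale with increments of norm at most $2$. For $Z\sim\mu_x$ we always have $\|\varphi(Z)-\varphi(x)\|\le2\tau$. It follows that
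$$
\begin{gathered}
\mathbb E\|\varphi(Z)-\varphi(x)\|^2\le5\tau,\\
\|\mathbb E\varphi(Z)-\varphi(x)\|\ \text{ and }\ \mathbb P\big(\|\varphi(Z)-\varphi(x)\|>2\rho\big)\ \text{ are negligible.}
\end{gathered}\tag{5}
$$

**Step 2: random classes.** Let $N=\lceil\Lambda\rceil$. Take $2N$ independent copies of the coupling (P3) for the laws $\mu_x$, independently of $g$. Each vertex $x$ receives a label $(Z_1,Z_1',\dots,Z_N,Z_N')$ whose entries are independent with law $\mu_x$. Vertices with equal labels form a *class*. An edge joining two classes is *split*.

Since $\|\mu_x-\mu_y\|_1\le2\delta_e$, inequality (4) gives
$$
\mathbb E\,\#\{\text{split edges}\}\le4N\sum_e\delta_e\le n\Lambda^4/r\le n\Lambda^{-6}.\tag{6}
$$
The label of a class $K$ defines a linear map on $\mathbb R^N$:
$$
T_K\alpha=(N\tau)^{-1/2}\sum_{i=1}^N\alpha_i\big(\varphi(Z_i)-\varphi(Z_i')\big).
$$

**Step 3: approximating $u_e$ in the range of $T_K$.** Let $e=(x,y)$ be far, and let $K$ be the class of $x$. Define $s_e(z)=\mu_y(z)/\mu_x(z)-1$ where $\mu_x(z)>0$ and $\mu_y(z)\le2\mu_x(z)$, and $s_e(z)=0$ elsewhere. Factoring the difference of squares gives
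$$
|s_e|\le1,\qquad\sum_zs_e(z)^2\mu_x(z)\le6\delta_e^2,\qquad\sum_{z:\ \mu_y(z)>2\mu_x(z)}(\mu_y-\mu_x)(z)\le6\delta_e^2 .
$$
Using the label of $x$, put
$$
\alpha_e=\sqrt{\tau/N}\,\big(s_e(Z_i)\big)_{i\le N},\qquad
\hat u_e=T_K\alpha_e=\frac1N\sum_is_e(Z_i)\big(\varphi(Z_i)-\varphi(Z_i')\big).
$$
By (5), $u_e$ equals $\sum_z(\mu_y-\mu_x)(z)\,(\varphi(z)-\varphi(x))$ up to a negligible error. Up to another such error, $\mathbb E\hat u_e$ is the same sum restricted to $\mu_y\le2\mu_x$. So, apart from negligible terms, $\hat u_e$ has bias $O(\rho\delta_e^2)$ and variance $O(\rho^2\delta_e^2/N)$. By (4),
$$
\sum_{e\ \rm far}\mathbb E\|u_e-\hat u_e\|\le Cnk\log m\,\big(\tau^{-1/2}+N^{-1/2}\big)\le n\Lambda^{-1/3}.\tag{7}
$$

**Step 4: heavy classes are rare.** Let $\lambda=9\sqrt k$. For a far edge with tail in $K$, put
$$
M_e=\|T_K\|_F\|\alpha_e\|+\lambda\|\hat u_e\|,
$$
and put $M_e=0$ for near edges. For a far edge, $\mathbb E\|T_K\|_F^2\le10$ by (5), and $\mathbb E\|\alpha_e\|^2\le6\tau\delta_e^2$. So (4) and (7) give
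$$
\sum_e\mathbb EM_e\lesssim\sqrt\tau\sum_e\delta_e+\lambda n\lesssim\sqrt k\,n.\tag{8}
$$

Fix the labels. Let $\Psi_K(g)$ be the maximum of $|\langle\hat u_e,g\rangle|/M_e$ over far edges with tail in $K$ and $M_e>0$, or zero if there are none. This function is $(1/\lambda)$-Lipschitz. When it is not identically zero, it is at most $\|T_K^\top g\|/\|T_K\|_F$, so its mean is at most $1$. Call $K$ *heavy* if $\Psi_K(g)>2$. By (P4), each class is heavy with probability at most $e^{-\lambda^2/2}$.

**Step 5: summation.** For the edges inside a class $K$, summation by parts gives
$$
\Big|\sum_{e\subset K}\nabla_eF\,\langle u_e,g\rangle\Big|\le\Lambda^{12}r\Big(\sum_{x\in K}|\langle\operatorname{div}u(x),g\rangle|+\sum_{e\text{ split, meeting }K}|\langle u_e,g\rangle|\Big).
$$
We use this for heavy classes. By Cauchy–Schwarz, (b) and (6), their expected contribution is at most
$$
\Lambda^{12}r\,e^{-\lambda^2/4}\big(n\Lambda/r+4n\Lambda^4/r\big)\le n .
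$$

Put $\eta_e=u_e-\hat u_e$ if $e$ is far and not split, and $\eta_e=u_e$ otherwise. Every edge not inside a heavy class satisfies
$$
|\langle u_e,g\rangle|\le2M_e+|\langle\eta_e,g\rangle| .
$$
The labels are independent of $g$. So by (a) and (8), the terms $2M_e$ contribute $O(\sqrt k\,n)$. For the other terms, condition on the labels and apply (3) with parameter $\log m$. By (a), (c), (6) and (7), they contribute a negligible amount plus at most
$$
\log m\sum_e\mathbb E\|\eta_e\|\;\mathbb E|\nabla_eF|\le n\log m\,\big(\Lambda^{-1/3}+2\Lambda^{-6}+2\Lambda^{-1/2}\big)\le n .\qquad∎
$$

#### A.3.1 Proof of Theorem 4

Both sides of the inequality add over connected components. So it suffices to treat a connected graph with at most $m$ edges, for $m$ large, and $\|b\|_{\mathcal L}>0$.

**Step 1: normalization.** Let $v$ attain the maximum in (2). After adding a gradient to $b$ and rescaling, we have
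$$
\sum_e\langle b_e,v_e\rangle=\sum_e\|b_e\|=m .
$$
Put $\beta=\langle b,g\rangle$. By (2) for scalars, choose $f$ measurably in $g$ so that $h=\beta+\nabla f$ has $\|h\|_1=\|\beta\|_{\mathcal L}$. Let
$$
\varepsilon=\max\{\mathbb E\|h\|_1/m,\ k^{-2}\}\le1 .
$$
It suffices to prove $\varepsilon\gtrsim k^{-1/2}$, because for large $m$ this forces $\varepsilon=\mathbb E\|h\|_1/m$.

Subdivide $e$ into $\max\{1,\lceil\|b_e\|+\mathbb E|h_e|/\varepsilon\rceil\}$ pieces. Divide $b_e$ and $h_e$ equally among them, keep $v_e$ on each, and interpolate $f$ linearly. The new graph has at most $3m$ edges, $v$ is still a circulation, and
$$
\|b_e\|\le1,\qquad\mathbb E|h_e|\le\varepsilon,\qquad\mathbb E|\nabla_ef|\le2,\qquad\mathbb E\sum_eh_e\langle v_e,g\rangle=m .\tag{9}
$$

**Step 2: nested partitions.** Let $r_j=\Lambda^{10(j+1)}$, and let $L$ be least with $r_L\ge3m$. Then $1\le L\le k$. For $0\le j<L$, draw a partition $\mathcal Q_j$ from (P1) with diameter $r_j$. Let $\mathcal Q_L$ be trivial, and let $\mathcal P_j$ be the common refinement of $\mathcal Q_j,\dots,\mathcal Q_L$.

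An edge is *$j$-cut* if it joins two cells of $\mathcal P_j$. It is *$j$-exposed* if the ball of radius $2r_j/\Lambda$ about one of its endpoints meets two such cells. The expected numbers of these edges are $O(m\log m/r_j)$ and $O(m\log m/\Lambda)$. By Markov's inequality we can fix the partitions, independently of $g$, so that for all $j<L$,
$$
\#\{j\text{-cut}\}\le\frac{m\Lambda}{2r_j},\qquad\#\{j\text{-exposed}\}\le m\Lambda^{-3/4}.\tag{10}
$$

**Step 3: splitting the range of $f$.** Choose a vertex in each cell of $\mathcal Q_j$, and let $c_j(x)$ be the one in the cell of $x$. For $0\le j\le L$ define
$$
U_j(x)=\bigcap_{i=j}^L\big[f(c_i(x))-\Lambda r_i,\ f(c_i(x))+\Lambda r_i\big],\qquad f_j(x)=\operatorname{Leb}\big(U_j(x)\cap(-\infty,f(x))\big).
$$
The possibly empty intervals $U_j(x)$ increase with $j$ and are constant on cells of $\mathcal P_j$. Put $f_{L+1}=f$ and $F_j=f_j-f_{j-1}$ for $1\le j\le L+1$. For $j\le L$, both $f_j$ and $F_j$ take values in $[0,2\Lambda r_j]$.

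Let $j(e)$ be the least $j$ for which $e=(x,y)$ is not $j$-cut. For $j(e)\le j\le L$, the number $\nabla_ef_j$ is the signed length of the part of $U_j(x)$ between $f(x)$ and $f(y)$. Hence
$$
\nabla_ef=\nabla_ef_{j(e)}+\sum_{j=j(e)+1}^{L+1}\nabla_eF_j ,
$$
and *all these terms have the same sign*.

Put $h^0_e=\beta_e+\nabla_ef_{j(e)}$. The term $j=L+1$ is present on every edge and is a gradient, so it pairs to zero with $v$. Thus (9) becomes
$$
m=\mathbb E\sum_eh^0_e\langle v_e,g\rangle+\sum_{j=1}^LI_j,\qquad I_j=\mathbb E\sum_{e:\ j(e)<j}\nabla_eF_j\,\langle v_e,g\rangle .\tag{11}
$$

Let $w_j(e)=\mathbb E|\nabla_eF_j|$ if $j(e)<j$, and $w_j(e)=0$ otherwise. By (9) and the sign property, $\sum_jw_j(e)\le2$ for every edge.

Suppose $j(e)=0$. Then all $\nabla_eF_j$ vanish unless $f(x)$ or $f(y)$ lies outside $U_0(x)$. Since $\mathbb E|f(x)-f(c_i(x))|\le2r_i$, this event has probability at most $4(L+1)/\Lambda$. On it we use $|\nabla_ef|\le|h_e|+|\beta_e|$, and obtain
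$$
\sum_{j=1}^{L+1}w_j(e)\le\varepsilon+\sqrt{4(L+1)/\Lambda}\le2\varepsilon,\qquad\mathbb E|h_e^0|\le3\varepsilon .
$$
By (10), at most $m\Lambda^{-9}$ edges have $j(e)>0$. So $W_j=\sum_ew_j(e)$ satisfies
$$
\sum_{j=1}^LW_j\le7\varepsilon m .\tag{12}
$$

**Step 4: the first term of (11).** If $j(e)=0$, then $h_e^0$ has $L^2$ norm at most $3\Lambda^{11}$. By (3) with $\lambda=10\sqrt k$, this edge contributes $O(\varepsilon\sqrt k)$.

If $j(e)>0$, then $h_e^0$ has $L^1$ norm at most $3$ and $L^2$ norm at most $m^2$. By (3) with $\lambda=\log m$, this edge contributes $O(\log m)$. There are at most $m\Lambda^{-9}$ such edges, so the first term of (11) is $O(\varepsilon\sqrt k\,m)$.

**Step 5: the terms $I_j$.** Let $\kappa=\varepsilon/k\ge k^{-3}$. Apply Lemma 6 to $v$ on the subgraph of edges with $j(e)<j$, taking $\ell_e=\max\{1,\lceil w_j(e)/\kappa\rceil\}$. Replacing $v$ by the resulting $u$ does not change $I_j$, since their divergences on this subgraph agree.

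Subdivide each $e$ into $R_e$ pieces, and interpolate $\varphi$ and $F=F_j/\kappa$ linearly. Then $u=\nabla\varphi$ on the pieces, and the pairing of $\nabla F$ with $u$ is unchanged. We check the hypotheses of Lemma 7 with $r=r_{j-1}$ and $n=6m+2W_j/\kappa$.

- The number of pieces is at most $2\sum\ell_e\le n$, and $n\le6m+14km\le m^2$ by (12).
- We have $|F|\le2\Lambda^{11}r/\kappa\le\Lambda^{12}r$. On each piece of $e$, $\mathbb E|\nabla F|=w_j(e)/(\kappa R_e)\le1$. This is (a).
- The divergence is supported on endpoints of $(j-1)$-cut edges, and its total norm is at most twice the number of those edges. So (10) gives (b).
- Every near piece comes from a $(j-1)$-exposed edge. So the sum in (c) is at most $2m\Lambda^{-3/4}/\kappa\le n\Lambda^{-1/2}$.

Lemma 7 gives $I_j\lesssim\kappa\sqrt k\,n=\sqrt k\,(6\kappa m+2W_j)$. Since $L\le k$, (12) yields $\sum_jI_j\lesssim\varepsilon\sqrt k\,m$.

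Now (11) reads $m\lesssim\varepsilon\sqrt k\,m$. Therefore $\varepsilon\gtrsim k^{-1/2}=(\log m)^{-1/4}$. ∎

### A.4 Lower Bounds

*Doubling* an instance replaces each node by two twins that belong to the same groups. Averaging twins maps the new $\mathcal K$ onto the old one, and we extend linear maps by composing with this averaging. After doubling, all group sizes are even.

**Lemma 8.** *Let $\Xi$ be a matrix with $p$ columns and $\Xi\mathbf 1=0$. Double the instance and take $S=\Xi^\top\Xi$ for the extended map.*

*(i) $\mathrm{OPT}_{\rm soft}\le4\max_{\sigma\in\mathcal K}\|\Xi\sigma\|^2$.*

*(ii) If the original instance has $v\in\mathcal L\otimes\mathbb R^d$ with rows of norm at most $1$ and $\Xi v=I_d$, then $\mathrm{SDP}\ge d/2$.*

*Proof.* (i) Let $Y$ be fair, and let $y=Y\epsilon$ for a vector $\epsilon$ of independent random signs. Then $\operatorname{val}(Y)=\mathbb E\|\Xi y\|^2$. The vector $y$ lies in the cube and has the same average $\bar y$ on all groups. Hence $y-\bar y\mathbf 1\in2\mathcal K$, and $\Xi y=\Xi(y-\bar y\mathbf 1)$.

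(ii) Give the twins of $i$ the unit vectors $(v_i,\pm\sqrt{1-\|v_i\|^2})$. Their group sums vanish. If $X$ is their Gram matrix, then $Q=(J+X)/2\in\mathcal N$ and $\operatorname{tr}(SQ)=d/2$. ∎

**Lemma 9.** *Let $d\ge2$. Let $\mathcal A\subset\mathbb Z^d\setminus\{0\}$ be a finite set of pairwise nonparallel vectors containing the standard basis $e_1,\dots,e_d$, and let $c_a\ge1$ for $a\in\mathcal A$. Put*
$$
\mathcal B=\{\xi\in\mathbb R^d:|\langle a,\xi\rangle|\le c_a\text{ for all }a\in\mathcal A\},\qquad N=\Big(1+\sum_{a}(\|a\|_1+1)\Big)^d .
$$
*There are two attributes on at most $4N\sum_ac_a$ nodes, and a rational matrix $\Xi$ with $d$ rows and $\Xi\mathbf 1=0$, such that:*

*(i) $\Xi\mathcal K\subset2\mathcal B$;*

*(ii) whenever $\xi_1,\dots,\xi_d\in\mathbb R^{d'}$ satisfy $\|\sum_la_l\xi_l\|\le c_a$ for all $a$, some $v\in\mathcal L\otimes\mathbb R^{d'}$ with rows of norm at most $1$ has $(\Xi v)_l=\xi_l$ for all $l$. In particular, $\mathcal B\subset\Xi\mathcal K$.*

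*Proof.* The hyperplanes $\langle a,x\rangle\in\mathbb Z$, for $a\in\mathcal A$, cut $\mathbb R^d$ into bounded convex cells. We consider cells and facets modulo $\mathbb Z^d$.

At most $\sum_a(\|a\|_1+1)$ hyperplanes meet the unit cube, so there are at most $N$ facets. Each facet $\Phi$ has a unique type $a$. Orient it in the direction of $a$, from a tail cell to a head cell, and write $|\Phi|$ for its area. By the coarea formula, the facets of type $a$ have total area $\|a\|$.

For each facet $\Phi$ of type $a$, create $q_\Phi=\lceil N|\Phi|c_a/\|a\|\rceil$ tail nodes and equally many head nodes. The first attribute of a node is its facet. The second is the tail or head cell of that facet, respectively. Note that
$$
\sum_{\Phi\text{ of type }a}q_\Phi\le2Nc_a ,\tag{13}
$$
which gives the bound on the number of nodes. Define
$$
y_\Phi(\sigma)=\frac12\Big(\sum_{\text{tail nodes of }\Phi}\sigma_i-\sum_{\text{head nodes of }\Phi}\sigma_i\Big),\qquad(\Xi\sigma)_l=\frac1N\sum_{\Phi\text{ of type }e_l}y_\Phi(\sigma).
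$$
Clearly $\Xi\mathbf 1=0$.

(i) For $\sigma\in\mathcal K$, the numbers $y_\Phi$ form a circulation on the graph of cells, and $|y_\Phi|\le q_\Phi$. The function
$$
\lfloor\langle a,x\rangle\rfloor-\sum_la_l\lfloor x_l\rfloor
$$
is $\mathbb Z^d$-periodic and constant on cells. Its gradient is therefore orthogonal to $y$, which says that
$$
\sum_{\Phi\text{ of type }a}y_\Phi=N\langle a,\Xi\sigma\rangle .
$$
Now (13) gives $|\langle a,\Xi\sigma\rangle|\le2c_a$.

(ii) On a facet $\Phi$ of type $a$, give each tail node the vector
$$
\frac{N|\Phi|}{\|a\|\,q_\Phi}\sum_la_l\xi_l ,
$$
and give each head node its negative. These vectors have norm at most $1$, and their sum over each facet vanishes. Their sum over each cell vanishes because the outward normals of a polytope, weighted by area, sum to zero. The facets of type $e_l$ have total area $1$, so $(\Xi v)_l=\xi_l$. ∎

#### A.4.1 Proof of Theorem 2

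Take a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points. Multiply it by $8\sqrt d$ and round the coordinates to integers. Add the standard basis and keep one vector from each parallel class, preferring basis vectors. The resulting set $\mathcal A$ satisfies
$$
|\mathcal A|\le9^d+d,\qquad\|a\|\le9\sqrt d,\qquad\max_{a\in\mathcal A}\frac{|\langle a,\xi\rangle|}{\|a\|}\ge\frac{\|\xi\|}2\quad\text{for all }\xi.\tag{14}
$$

*Two attributes.* Apply Lemma 9 with $c_a=\|a\|$. By (14), $\|\Xi\sigma\|\le4$ on $\mathcal K$. The choice $\xi_l=e_l$ gives $\Xi v=I_d$. Lemma 8 yields
$$
\mathrm{SDP}\ge d/2,\qquad\mathrm{OPT}_{\rm soft}\le64
$$
on $e^{O(d^2)}$ nodes. Take $d=\lfloor c\sqrt{\log p}\rfloor$.

*Three attributes.* For each $a\in\mathcal A\cup(-\mathcal A)$, create a block containing $\lceil\|a\|\rceil$ slack nodes and, for each $l$, exactly $|a_l|$ nodes of type $(l,\operatorname{sign}a_l)$. These blocks form the third attribute.

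For each $l$, the types $(l,+)$ and $(l,-)$ are equally numerous. Arrange these nodes alternately around a cycle, and use its two perfect matchings as groups of the first and second attributes. In both of those attributes, also pair the slack nodes of $a$ with those of $-a$.

For $\sigma\in\mathcal K$, all nodes of type $(l,\pm)$ have value $\pm\xi_l$ for some $\xi\in\mathbb R^d$. Let $(\Xi\sigma)_l$ be half the difference between a fixed node of type $(l,+)$ and one of type $(l,-)$. Then $\Xi\mathbf 1=0$ and $\Xi\sigma=\xi$. The block constraints give $|\langle a,\xi\rangle|\le2\|a\|$, so $\|\xi\|\le4$ by (14).

Assigning $\pm e_l$ to type $(l,\pm)$ and $-a/\lceil\|a\|\rceil$ to the slack nodes of $a$ gives a feasible $v$ with $\Xi v=I_d$. Lemma 8 yields the same two bounds, now on $e^{O(d)}$ nodes. Take $d=\lfloor c\log p\rfloor$. For $t>3$, repeat an attribute.

In both constructions, a column of $v$ lies in $\mathcal K$ and shows that $\mathrm{OPT}_{\rm soft}>0$. ∎

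#### A.4.2 Proof of Theorem 3

We use the hardness of Label Cover [1, 20]. An instance is a biregular bipartite graph on $U\cup W$ with a map $\pi_{uw}:[d]\to[d]$ on each edge. A labeling satisfies an edge if $\pi_{uw}$ sends the label of $u$ to that of $w$. For every $\delta>0$ there is a constant $d\ge2$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\delta$ can.

Apply Lemma 9 with $c_a=1$, taking for $\mathcal A$ the standard basis and one sign vector from each opposite pair. Then $\mathcal B$ is the unit ball of $\ell_1^d$, and the construction has constant size. Take a disjoint copy for each $u\in U$, and double the nodes. Let $\xi^u$ be the image under $\Xi$ of the part of $\sigma$ in copy $u$. Define $S\succeq0$ by
$$
\sigma^\top S\sigma=\operatorname*{avg}_{w\in W}\|y^w\|^2,\qquad y^w_j=\operatorname*{avg}_{u\sim w}\ \sum_{l:\ \pi_{uw}(l)=j}\xi^u_l .
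$$
The map $\sigma\mapsto(y^w)_w$ is linear and sends $\mathbf 1$ to zero.

If some labeling satisfies every edge, choose $\sigma\in\mathcal K$ so that each $\xi^u$ is the basis vector of the label of $u$. Then $\sigma^\top S\sigma=1$. By convexity some vertex of $\mathcal K$ does at least as well, so $\mathrm{OPT}_{\rm hard}\ge1/2$.

In the other case, take any $\sigma\in\mathcal K$. Since $\|\xi^u\|_1\le2$, we can give $u$ the label $l$ with probability at least $|\xi^u_l|/2$. Give $w$ a label $j$ maximizing $|y^w_j|$. The expected fraction of satisfied edges is at least $\frac12\operatorname{avg}_w\|y^w\|_\infty$, and it is at most $\delta$. As $\|y^w\|_1\le2$, we get $\sigma^\top S\sigma\le4\delta$. Lemma 8(i) gives $\mathrm{OPT}_{\rm soft}\le16\delta$.

Since $\delta$ is arbitrary, the theorem follows. ∎
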